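# FEASIBLE BLACK-BOX METHODS CANNOT CONVERGE LINEARLY ON ALL LIPSCHITZ CONVEX PROGRAMS IN THREE OR MORE VARIABLES

Claude

*Autonomous unpublished manuscript*

## Abstract

Barrier methods are recommended when the problem functions must not be evaluated outside the feasible region. We determine what this restriction costs for nonsmooth convex programs that are known only through local evaluations, Lipschitz constants, a strictly feasible point and a bound on its distance from a solution. Let the dimension $n\ge3$ be fixed, and let the condition number $\kappa$ formed from these data be at least 300. Without the restriction, order $\log(1/\varepsilon)$ evaluations give accuracy $\varepsilon$. With it, order $\kappa\log^2(1/\varepsilon)$ evaluations are necessary and sufficient as $\varepsilon\to0$. The lower bound holds for randomized methods, and for problems with quadratic growth. It also survives occasional infeasibility: for every method there is a single problem on which either convergence is slower than linear or a positive proportion of the evaluations is infeasible.

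## 1. Introduction

Consider the mathematical programming problem

$$\min_{\mathbf x\in S} f(\mathbf x):\qquad S=\{\mathbf x\in R^n;\ g(\mathbf x)\ge0\}, \tag{1.1}$$

where $f$ is convex and $g$ is concave. Several constraints $g_i\ge 0$ are covered by taking $g=\min_i g_i$.

Jittorntrum and Osborne [7] modified the logarithmic barrier method [3] by weighting its terms with the current multiplier estimates. For smooth problems with a regular solution, they proved that the error after the $k$th minimization is $O(r_k)$ even in the presence of degeneracy. The barrier parameter $r_k$ decreases geometrically, so convergence is linear in the number of minimizations. They recommended the method for problems whose functions are undefined outside $S$. In a footnote they added that better methods exist if feasibility can be given up, and that the comparison is less clear for degenerate problems.

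This raises a question about all methods. Is something necessarily lost by remaining feasible? In particular, can a feasible method always converge linearly when every evaluation is counted? We answer these questions for the standard class of Lipschitz convex programs.

DEFINITION. *For $\kappa\ge1$, the class $\mathcal P(n,\kappa)$ consists of the problems (1.1) in which $f$ and $g$ have Lipschitz constants $1$ and $\kappa$ on $R^n$, $g(\mathbf 0)\ge1$, and there is a solution with $\|\mathbf x^*\|\le1$. The problem has* growth of order $p$ *with constant $\mu>0$ if*

$$f(\mathbf x)-f(\mathbf x^*)\ge\mu\|\mathbf x-\mathbf x^*\|^p\quad\text{for all }\mathbf x\in S\text{ with }\|\mathbf x-\mathbf x^*\|\le1. \tag{1.2}$$

Norms are Euclidean. Before scaling, $\kappa$ is the Lipschitz constant of $g$, times the bound on the distance to the solution, divided by the initial slack. Quadratic growth ($p=2$) is the nonsmooth counterpart of the second-order sufficiency condition.

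DEFINITION. *A* method *chooses each point of evaluation as a measurable function of the earlier answers and, possibly, of random numbers. An evaluation at $\mathbf x$ returns information that depends only on the restrictions of $f$ and $g$ to an arbitrarily small neighbourhood of $\mathbf x$. We write $T_\varepsilon$ for the number of evaluations up to and including the first at a feasible point with $f\le f(\mathbf x^*)+\varepsilon$, and $F_\varepsilon$ for the number of these that are at infeasible points. A method is* feasible *if it evaluates only in $S$ on every problem of the class.*

The lower bounds allow any such local information, also at infeasible points. The upper bounds use only values and subgradients. We put $N=\log(1/\varepsilon)$, and the *error* after $k$ evaluations is the least value of $f-f(\mathbf x^*)$ at the feasible points among them. Two known results are needed.

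PROPOSITION 1. (*Grünbaum* [4].) *A closed half-space whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/e$ of its volume.*

PROPOSITION 2. (*Hoeffding and Azuma* [6, 1].) *Let $Z_1,\dots,Z_\Gamma$ be an adapted sequence with values in $[0,1]$, each having conditional expectation at least $\frac14$ given the past. Then $\sum Z_i\ge\Gamma/8$ with probability at least $1-e^{-\Gamma/32}$.*

Proposition 1 is the basis of the centre of gravity method of Levin [9] and Newman [12]. This method has $T_\varepsilon=O(n\log(\kappa/\varepsilon))$ on $\mathcal P(n,\kappa)$. It therefore converges linearly whatever the degeneracy, but it evaluates at infeasible points. The following example shows the simplest cost of avoiding them.

EXAMPLE 1.1. Let $K\ge2$ and $\theta=1-1/K$, and let $s\in[0,\theta)$ be unknown. Starting from $y=1$,

$$\text{minimize } y\quad\text{subject to}\quad \min\{y,\ K(y-s)\}\ge0 .$$

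An evaluation with $\theta y>s$ reveals nothing further about $s$. A method that is feasible for every $s$ can therefore, when $s=0$, reduce its best value of $y$ by at most the factor $\theta$ at each step. It needs at least $KN/2$ evaluations.

This slows linear convergence but does not destroy it. We shall show that in three variables a method can be made to repeat the whole descent a number of times proportional to $N$. For $n\ge3$ and $\kappa\ge300$ the results are as follows.

(i) For fixed $n$ and sufficiently small $\varepsilon$, the worst-case number of evaluations needed by the best feasible method is of exact order $\kappa N^2$ (Theorems 3.1 and 4.1). The best rate of convergence is $\exp(-\Theta(\sqrt{k/\kappa}))$ after $k$ evaluations.

(ii) The lower bound holds for randomized methods, with a known linear objective, and even if a small multiple of $N/\log(\kappa N)$ infeasible evaluations is permitted. With a small multiple of $N$ infeasible evaluations, order $\kappa N^2/\log(\kappa N)$ evaluations are still required.

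(iii) For each method there is one fixed problem on which these bounds hold for all small $\varepsilon$. Linear convergence on it forces a positive proportion of infeasible evaluations (Theorem 3.2 and Corollary 3.1).

(iv) The lower bounds hold under growth of any order $p>1$, with constants depending on $p$. Under growth of order 1 with a known constant, a feasible method converges linearly (Theorem 4.2).

The framework is that of Nemirovski and Yudin [10], from whom comes the idea of hiding the solution in a nested sequence of binary choices. Random choices and local information are treated in [2]. These theories allow evaluation anywhere in a known set. Constraints that may not be violated are called unrelaxable in [8]. Barrier and related methods for them, with bounds polynomial in $1/\varepsilon$, are studied in [5, 14, 15]. Usmanova, As, Kamgarpour and Krause [14] remark that they know of no lower bound for safe convex black-box optimization with unknown constraints. Sridharan and Yoo [13] give an impossibility result for online learning when the known safe set cannot be enlarged. In our problems it can always be enlarged, and the question is how quickly. We know of no published result that separates the rates of feasible and unrestricted methods in fixed dimension.

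The lower bounds concern nonsmooth functions and local information. They do not apply to methods that rely on a bound for second derivatives, or on a self-concordant barrier constructed from formulae for the constraints [11].

## 2. Properties of a family of degenerate problems

Fix $p\in(1,2]$ and put

$$q=200^{1/(p-1)}\ge200,\qquad D_j=(10q)^{-j},\qquad \alpha_j=(200q)^{-j}=20^{-j}D_j=q^{-pj}.$$

Given a sequence of signs $\omega_0,\omega_1,\dots\in\{-1,1\}$, define affine functions of $(\xi,\rho)\in R^2$ by $\xi_0=\xi$, $\rho_0=\rho$ and

$$\xi_{j+1}=q(\xi_j-\omega_j),\qquad \rho_{j+1}=10q(\rho_j-\omega_j\xi_j+1). \tag{2.1}$$

We call $j$ the *level*. The functions $\xi_j,\rho_j$ depend only on $\omega_0,\dots,\omega_{j-1}$. Let

$$U=\{(\xi,\rho);\ \rho_j\ge6|\xi_j|-12\ \text{ for all } j\ge0\text{ and all sign sequences}\}. \tag{2.2}$$

This convex set does not depend on the signs. From (2.1),

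$$\rho_j\ge6|\xi_j|+6\quad\text{implies}\quad\rho_{j+1}\ge10q(5|\xi_j|+7)\ge6|\xi_{j+1}|+6, \tag{2.3}$$

so $(0,6)\in U$.

The function $D_j\xi_j$ depends only on $\xi$ and has slope $10^{-j}$. The function $D_j\rho_j$ is $\rho$ plus an affine function of $\xi$ whose slope is less than $10/9$ in modulus. Hence $U=\{\rho\ge\varphi(\xi)\}$, where $\varphi$ is convex with Lipschitz constant 8.

Now put

$$h_j=2-3\omega_j\xi_j-\rho_j,\qquad \ell_j=\alpha_j(\rho_j-\tfrac12),$$

and define subsets of $U$ by

$$A_j=\{\rho_j\le1\},\qquad B_j=\{\rho_j\le16\},\qquad W_j=\{h_j>0\}.$$

LEMMA 2.1. *For each sign sequence and each $j\ge0$ the following hold.*

(a) *$B_{j+1}\subset A_j\subset B_j$, and the two choices of $\omega_j$ give disjoint sets $B_{j+1}$.*

(b) *$h_j\le14$ on $U$, and $W_j\subset B_j\setminus B_{j+1}$. In particular, the sets $W_j$ are pairwise disjoint.*

(c) *At each point of $A_j$, at least one choice of $\omega_j$ gives $h_j\ge1$.*

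(d) *On $U$ we have $\ell_k\le\frac14\alpha_j\max(\rho_j,1)$ for all $k>j$.*

(e) *There is a point $(\xi^*,\rho^*)\in U$ at which $|\xi_k-\omega_k|\le0.01$ and $|\rho_k|\le0.011$ for all $k$.*

PROOF. On $B_{j+1}$, (2.2) gives $|\xi_{j+1}|<5$ and $|\rho_{j+1}|\le16$. By (2.1),

$$|\xi_j-\omega_j|\le\tfrac1{40},\qquad |\rho_j|=\Big|\omega_j\xi_j-1+\frac{\rho_{j+1}}{10q}\Big|<\tfrac1{10}.$$

This proves (a), and shows that $h_j<0$ on $B_{j+1}$. On $U$ we have $h_j\le2+3|\xi_j|-\rho_j\le8-\rho_j/2$ and $\rho_j\ge-12$, which completes (b). For (c), choose the sign so that $\omega_j\xi_j\le0$.

On $U$ we also have $\rho_{j+1}\le10q(7\rho_j/6+3)$. Thus $\max(\rho_{j+1},1)\le50q\max(\rho_j,1)$, and (d) follows by induction.

For (e), the numbers

$$\xi_k^*=\sum_{i\ge k}\omega_iq^{k-i},\qquad \rho_k^*=\sum_{i\ge k}(10q)^{k-i}(\omega_i\xi_i^*-1)$$

satisfy (2.1) and the stated bounds. So the point $(\xi_0^*,\rho_0^*)$ satisfies the inequalities in (2.2) for the given sequence. Consider another sequence that first differs from it in $\omega_k$. For that sequence $|\xi_{k+1}|\le2.01q$ and $\rho_{k+1}\ge19q\ge6|\xi_{k+1}|+6$ at this point. The remaining inequalities follow from (2.3). ∎

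We now define the problems. Let $n\ge3$ and $\kappa\ge300$, and put $K=\kappa/150$ and $\theta=1-1/K\ge\frac12$. With $\mathbf x\in R^n$ associate

$$\xi=7x_1,\qquad\rho=6+7x_2,\qquad y=3+7x_3-7\|(x_4,\dots,x_n)\|,\qquad\tilde\rho=\max\{\rho,\varphi(\xi)\}.$$

From now on $\xi_j,\rho_j,h_j,\ell_j$ are evaluated at $(\xi,\tilde\rho)\in U$. We say that $\mathbf x$ lies in $A_j$, $B_j$ or $W_j$ when $(\xi,\tilde\rho)$ does.

Given the signs and numbers $s_j\in[0,1]$, $j\ge1$, put

$$\Psi=\sup\{\theta y,\ \ell_j,\ s_jD_jh_j;\ j\ge1\},$$

$$f(\mathbf x)=x_3,\qquad g(\mathbf x)=K\{y-\Psi-(\tilde\rho-\rho)\}. \tag{2.4}$$

If $s_j>0$ we say that level $j$ has a *wall* of slope $s_j$. The terms $\ell_j$ confine the solution to the nested sets $A_j$. The walls play the part of the unknown $s$ in Example 1.1.

THEOREM 2.1. *Every problem (2.4) belongs to $\mathcal P(n,\kappa)$ and has growth of order $p$ with constant $\mu=1/(12000q)$. At every feasible point,*

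$$0\le\Psi\le y\le7\{f(\mathbf x)-f(\mathbf x^*)\}. \tag{2.5}$$

PROOF. Each term of $\Psi$ other than $\theta y$ is affine in $(\xi,\tilde\rho)$. Its coefficient of $\xi$ is at most 2 in modulus, and its coefficient of $\tilde\rho$ is at most 1 in modulus. Adding $\tilde\rho$ to any term of $\Psi$ therefore gives a convex function of $(\xi,\rho,y)$.

So $g$ is concave in $(\xi,\rho,y)$ and nondecreasing in $y$, and hence is concave in $\mathbf x$. Its Lipschitz constants in $\xi,\rho,y$ are at most $18K,K,K$. Its Lipschitz constant in $\mathbf x$ is thus less than $150K=\kappa$.

At $\mathbf x=\mathbf 0$ we have $(\xi,\tilde\rho,y)=(0,6,3)$, which is outside $A_0$. By Lemma 2.1, the wall terms are nonpositive there and $\ell_j\le\frac32\le\theta y$. So $g(\mathbf 0)=3$.

At a feasible point $y\ge\Psi+\tilde\rho-\rho\ge\theta y$. This gives $y\ge0$, then $0\le\Psi\le y$, and $\tilde\rho-\rho\le y$.

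Let $\mathbf x^*$ have $(\xi,\rho,y)=(\xi^*,\rho^*,0)$ and $x_4=\dots=x_n=0$. There all $\ell_j$ and $h_j$ are negative, so $g(\mathbf x^*)=0$. Also $\|\mathbf x^*\|<1$. For any feasible $\mathbf x$,

$$\Delta:=f(\mathbf x)-f(\mathbf x^*)=y/7+\|(x_4,\dots,x_n)\|\ge0 .$$

Thus $\mathbf x^*$ is a solution and (2.5) holds.

It remains to prove (1.2). Suppose that $14\Delta\le\alpha_j$ for some $j\ge1$. Then $\ell_j\le y\le\alpha_j/2$, so $-12\le\rho_j\le1$ and $|\xi_j|\le13/6$. Comparing with Lemma 2.1(e), we obtain

$$|\xi-\xi^*|\le4q^{-j},\qquad|\tilde\rho-\rho^*|\le13D_j+\tfrac{40}9q^{-j}\le6q^{-j}.$$

Since $\tilde\rho-\rho\le7\Delta\le q^{-j}$, it follows that $\|\mathbf x-\mathbf x^*\|\le2q^{-j}$, and so $\|\mathbf x-\mathbf x^*\|^p\le4\alpha_j$.

If $\Delta=0$ this gives $\mathbf x=\mathbf x^*$. If $0<14\Delta\le\alpha_1$, the largest admissible $j$ has $\alpha_j<2800q\Delta$, and (1.2) follows. If $14\Delta>\alpha_1$, then $\Delta>\mu$ and (1.2) is immediate. ∎

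REMARK 2.1. These problems are degenerate in the sense of [7]. The single inequality $y\ge0$ accounts for the optimality of $\mathbf x^*$. Infinitely many other inequalities are nearly active there and need no multiplier.

Let $g^{[j]}$ be the function obtained from (2.4) by retaining in $\Psi$ only $\theta y$, the terms $\ell_1,\dots,\ell_j$, and the wall terms of the levels $k<j$. It does not depend on $\omega_k$ or $s_k$ for $k\ge j$. The next lemma shows that it is hard to distinguish from $g$.

DEFINITION. *A point is* $\sigma$-deep at level $j$ *if it lies in $A_j$ and has $\theta y\le\sigma D_j$.*

LEMMA 2.2. *Let $j\ge1$ and $\sigma\ge20^{-j}$. Suppose that $\mathbf x$ is not $\sigma$-deep at level $j$, and that*

(a) *for each $k>j$, either $s_k\le\sigma$ or $\mathbf x$ is outside $W_k$;*

(b) *at $\mathbf x$, either $s_jh_j\le0$ or $s_jD_jh_j<\theta y$.*

*Then $g=g^{[j]}$ in a neighbourhood of $\mathbf x$.*

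PROOF. Let $\nu=\max(\theta y,\ell_j)$ at $\mathbf x$. We claim that $\nu>0$ and that every term of $\Psi$ from a level $k>j$ is at most $\nu/2$.

If $\mathbf x$ is outside $A_j$, then $\ell_j>\alpha_j\rho_j/2>0$. Lemma 2.1(d) gives $\ell_k\le\ell_j/2$, and $h_k\le0$ because $W_k\subset A_j$.

If $\mathbf x$ lies in $A_j$, then $\theta y>\sigma D_j\ge\alpha_j$. Now $\ell_k\le\alpha_j/4$. By (a) and Lemma 2.1(b), the wall term of level $k$ is at most $14\sigma D_{j+1}<\sigma D_j/2$. This proves the claim.

By (b), the wall term of level $j$ is less than $\nu$. So the supremum of the omitted terms is strictly less than the maximum of the retained terms. All the terms have a common Lipschitz constant, so the inequality persists near $\mathbf x$. ∎

## 3. Demonstration of the lower bounds

We choose the signs independently and uniformly, and place walls at random. The slope of a wall must be uncertain over a wide range, so that finding it safely takes many steps. At the same time, a method must be prevented from skipping several levels by discovering a later wall first. The following arrangement meets both requirements.

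Let $J$ and $\lambda$ be positive integers with

$$b:=\lceil\log_2(\kappa J^4)\rceil\le J/3,\qquad\lambda\le b,$$

and put $G=\lceil b/\lambda\rceil$, so that $b\le\lambda G\le2b$. From the levels $J+1,\dots,2J$ form $\lfloor J/(3b)\rfloor$ consecutive *blocks* of $3b$ levels. The first $\lambda G$ levels of each block form $\lambda$ consecutive *groups* of $G$ levels. The total number of groups is

$$\Gamma=\lambda\lfloor J/(3b)\rfloor\ge\lambda J/(6b). \tag{3.1}$$

Levels in $J+1,\dots,2J$ that belong to no group have no wall. In particular, the last $b$ levels of each block have none.

The groups are treated independently of each other and of the signs. With probability $\frac12$ a group has no wall. Otherwise exactly one of its levels, chosen uniformly, has a wall. In the $i$th group of a block, its slope is $s=e^{-\tau}$ with $\tau$ uniform on $[(i-1)J/\lambda,\ iJ/\lambda]$.

For a level $j$ of this group put $\sigma_j=e^{-iJ/\lambda}$, and call a point *deep at level $j$* if it is $\sigma_j$-deep. Note that $\sigma_j\ge e^{-J}\ge20^{-j}$. The walls in later groups of the same block have slope at most $\sigma_j$.

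The slopes at levels outside $J+1,\dots,2J$ are fixed arbitrarily in $[0,1]$. We also fix a deterministic method, and put

$$H=\lfloor\kappa J^2\rfloor-1,\qquad M=KJ/(2\lambda).$$

For each level $j$ in a group we define a list $Q_j$ of points. Run the method on the constraint $g^{[j]}$, with any wall of $j$'s own group deleted. List the points of evaluation, and stop at the first that is deep at level $j$. If none of the first $H$ points is deep, stop there and append an artificial deep point, chosen by a fixed rule from $\omega_0,\dots,\omega_{j-1}$.

Thus $Q_j$ has at most $\kappa J^2$ entries, and its last entry is the only one that is deep at level $j$. The list is independent of $\omega_j,\omega_{j+1},\dots$ and of the wall of its own group.

Let $n_j$ be the number of entries of $Q_j$ in $W_j$. Say that a slope $s$ *catches* $Q_j$ if there is an entry in $W_j$ with $sD_jh_j\ge\theta y$, and the first such entry has $sD_jh_j>y$. To each group assign the score

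$$Z=\begin{cases}\dfrac1G\displaystyle\sum_{j\text{ in the group}}\min(1,n_j/M)&\text{if the group has no wall,}\\[2mm] 1&\text{if it has a wall at level } j\text{ and } s_j\text{ catches } Q_j,\\ 0&\text{otherwise.}\end{cases}$$

We prove two lemmas before the main theorems.

LEMMA 3.1. *Given the signs and walls of all levels preceding a group, the expectation of its score is at least $\frac14$.*

PROOF. Fix a level $j$ of the group, the earlier walls and the signs up to $\omega_j$. Let $\pi_j$ be the probability that a slope drawn from the group's distribution catches $Q_j$.

Suppose that the last entry of $Q_j$ has $h_j\ge1$. This entry is deep, so it satisfies $\theta y\le\sigma_jD_j\le sD_jh_j$ for every possible slope $s$. Hence $s$ can fail to catch $Q_j$ only if

$$\theta y\le sD_jh_j\le y$$

for some entry in $W_j$. For each entry, this confines $\tau$ to an interval of length at most $\log(1/\theta)\le2/K$. Such an interval has probability at most $1/M$. Therefore $\pi_j\ge1-n_j/M$, and so

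$$\min(1,n_j/M)+\pi_j\ge1 .$$

The last entry of $Q_j$ lies in $A_j$ and is independent of $\omega_j$. By Lemma 2.1(c), it has $h_j\ge1$ with probability at least $\frac12$. The conditional expectation of the score is thus

$$\frac1{2G}\sum_j\mathbb E\{\min(1,n_j/M)+\pi_j\}\ge\frac14. \qquad ∎$$

LEMMA 3.2. *With probability at least $1-1/J-e^{-J/(192b)}$, the run of the method on problem (2.4) satisfies, for every $\varepsilon\le(200q)^{-3J}$,*

$$F_\varepsilon\ge\frac{\lambda J}{96b}\qquad\text{or}\qquad T_\varepsilon\ge\frac{KJ^2}{192\lambda}. \tag{3.2}$$

PROOF. For a level $j$ in a group, let $k(j)$ be the first level after its block. Given $\omega_0,\dots,\omega_{j-1}$, the $2^{k(j)-j}\ge2^b$ possible sets $B_{k(j)}$ are equally likely. They are disjoint by Lemma 2.1(a). So, except with probability at most $J\cdot\kappa J^2\cdot2^{-b}\le1/J$,

$$\text{no list } Q_j\text{ has an entry in } B_{k(j)}. \tag{3.3}$$

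The score of a group is determined by the signs and walls up to the end of that group. By Lemma 3.1, Proposition 2 and (3.1), except with probability at most $e^{-J/(192b)}$,

$$\sum_{\text{groups}}Z\ge\Gamma/8. \tag{3.4}$$

Assume (3.3) and (3.4), and write $T=T_\varepsilon$. If $T>H$ then (3.2) holds, so suppose that $T\le H$.

By (2.5), the $T$th point of the true run has $\ell_{2J}\le y\le7\varepsilon\le\alpha_{2J}/2$. It therefore lies in $A_{2J}$. It is deep at every level $j$ of every group, since $A_{2J}\subset A_j$ and $\alpha_{2J}\le\sigma_jD_j$.

Consider a level $j$ such that no other level of its group has a wall. Then $Q_j$ is produced by $g^{[j]}$ itself. Every entry of $Q_j$ satisfies condition (a) of Lemma 2.2 with $\sigma=\sigma_j$. Indeed, later walls in the same block have slope at most $\sigma_j$. Walls beyond the block have $W_k\subset B_{k(j)}$, and (3.3) applies to them. There are two cases.

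(i) *The group has no wall.* Condition (b) of Lemma 2.2 holds because $s_j=0$. By induction on the number of evaluations, the true run follows $Q_j$ until it reaches a point that is deep at level $j$, or has made $H$ evaluations. It reaches such a point by step $T\le H$. Thus $Q_j$ has no artificial entry, and is an initial segment of the first $T$ true evaluations. At least $n_j$ of these lie in $W_j$.

(ii) *The wall is at level $j$, and $s_j$ catches $Q_j$.* Let the $t$th entry be the first in $W_j$ with $s_jD_jh_j\ge\theta y$. The earlier entries are not deep and satisfy condition (b). By induction they are the first $t-1$ true evaluations, and the answers to them are those of $g^{[j]}$. Hence $t\le T\le H$, so the $t$th entry is not artificial and is the $t$th true evaluation. It has $\Psi\ge s_jD_jh_j>y$. It is therefore an infeasible evaluation in $W_j$.

The sets $W_j$ are disjoint, so no evaluation is counted for two levels. Summing over the groups gives

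$$\frac\Gamma8\le\sum Z\le F_\varepsilon+\frac{T}{GM}.$$

Either $F_\varepsilon\ge\Gamma/16$ or $T\ge GM\Gamma/16$. With (3.1) and $G\ge b/\lambda$, these are the alternatives in (3.2). ∎

THEOREM 3.1. *For each $p\in(1,2]$ there are positive constants $c_1,c_2,\mu$, depending only on $p$, with the following property. Let $n\ge3$, $\kappa\ge300$, $\varepsilon\le\kappa^{-c_2}$ and $1\le\lambda\le\log(\kappa N)$. For every method, deterministic or randomized, there is a problem in $\mathcal P(n,\kappa)$, with $f=x_3$ and growth of order $p$ with constant $\mu$, on which, with probability at least $9/10$,*

$$F_\varepsilon\ge\frac{c_1\lambda N}{\log(\kappa N)}\qquad\text{or}\qquad T_\varepsilon\ge\frac{c_1\kappa N^2}{\lambda}. \tag{3.5}$$

PROOF. Take $J=\lfloor N/(3\log(200q))\rfloor$, and put no walls outside the levels $J+1,\dots,2J$. We have $N\ge c_2\log\kappa$. If $c_2$ is large enough, then

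$$\log(\kappa N)\le b\le7\log(\kappa N),$$

and $J/b$ is so large that $J\ge3b$ and the probability in Lemma 3.2 is at least $9/10$.

Apply that lemma with $\lfloor\lambda\rfloor$ in place of $\lambda$, for each value of the method's random numbers. For suitable $c_1$, it gives (3.5) with probability at least $9/10$ over the problem and the method together. By Fubini's theorem the same is true for some fixed problem. Theorem 2.1 shows that this problem has the stated properties. ∎

Taking $\lambda=1$, we see that a method which reaches accuracy $\varepsilon$ with no infeasible evaluation, with probability at least $\frac12$ on every problem of the class, needs $c_1\kappa N^2$ evaluations in the worst case. The problem in Theorem 3.1 depends on $\varepsilon$. A statement about rates of convergence requires one problem for all $\varepsilon$.

THEOREM 3.2. *Let $n\ge3$, $\kappa\ge300$ and $p\in(1,2]$. For every method there is a problem in $\mathcal P(n,\kappa)$, with $f=x_3$ and growth of order $p$, on which the following is true with probability one. For all sufficiently small $\varepsilon$,*

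$$F_\varepsilon\ge c_3N/\log N\qquad\text{or}\qquad T_\varepsilon\ge c_3\kappa N^2, \tag{3.6}$$

*and also*

$$F_\varepsilon\ge c_3N\qquad\text{or}\qquad T_\varepsilon\ge c_3\kappa N^2/\log N. \tag{3.7}$$

*The constant $c_3>0$ depends only on $p$.*

PROOF. Carry out the random placement of walls independently for $J=2^i$, for all $i$ so large that $J\ge3b$. Take $\lambda=1$ for even $i$ and $\lambda=b$ for odd $i$. The ranges $J+1,\dots,2J$ are disjoint. Lemma 3.2 applies to each of them, after conditioning on the other walls and on the method's random numbers.

The exceptional probabilities are summable in $i$. By the Borel–Cantelli lemma, the conclusion of Lemma 3.2 almost surely holds for all large $i$. By Fubini's theorem, for almost every problem this is so with probability one over the method's random numbers.

Given a small $\varepsilon$, take the largest even $i$ and the largest odd $i$ for which $\varepsilon\le(200q)^{-3J}$. In both cases $J\ge N/(12\log(200q))$, and $b\le7\log N$ once $N$ is large. The two instances of (3.2) give (3.6) and (3.7). ∎

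COROLLARY 3.1. *On the problem of Theorem 3.2 the following hold with probability one.*

(a) *If only finitely many evaluations are infeasible, then the error after $k$ evaluations exceeds $\exp(-\sqrt{2k/(c_3\kappa)})$ for all large $k$.*

(b) *If the error after $k$ evaluations is at most $e^{-\beta k}$ for some $\beta>0$ and all large $k$, then at least $c_3\beta k$ of the first $k$ evaluations are infeasible, for all large $k$.*

PROOF. For (a), take $N=\sqrt{2k/(c_3\kappa)}$. For large $k$ the first alternative in (3.6) fails, so $T_\varepsilon\ge2k$. For (b), take $N=\beta k$. Then $T_\varepsilon\le k$, so for large $k$ the second alternative in (3.7) fails. ∎

REMARK 3.1. Consider an implementation of a barrier method, classical or modified, that uses only local information. Suppose that its $k$th minimization yields a feasible point with error $O(r_k)$, where $r_k$ decreases geometrically. On the problem of Theorem 3.2, the first $k$ minimizations require $\Omega(k^2)$ evaluations if all trial points are feasible. The average number of evaluations per minimization can stay bounded only if $\Omega(k)$ trial points are infeasible. No choice of weights or extrapolation scheme removes this difficulty.

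## 4. Attainment of the bounds

The matching upper bound is elementary. It combines the centre of gravity method with the step rule used in safe optimization (see, for example, [15]): a step of length $g(\mathbf x)/(2\kappa)$ at most halves the slack. In the spirit of [7, Remark 2.3], the constraint is approached only until its slack is comparable with a parameter $r$.

Let $0<\varepsilon\le1$ and $r=\varepsilon/8$, and let $C$ initially be the unit ball. Repeat the following steps $\lceil3n\log(4\kappa/\varepsilon)\rceil$ times.

1. Let $\mathbf z$ be the centroid of $C$, and put $t=0$.
2. While $t<1$ and $g(t\mathbf z)>r$, replace $t$ by $\min\{1,\ t+g(t\mathbf z)/(2\kappa)\}$.
3. If $g(t\mathbf z)\le r$, let $\mathbf v$ be a subgradient of $-g$ at $t\mathbf z$. Otherwise let $\mathbf v$ be a subgradient of $f$ at $\mathbf z$, and stop if it is zero.
4. Replace $C$ by $\{\mathbf x\in C;\ \mathbf v^{\mathrm T}(\mathbf x-\mathbf z)\le0\}$.

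THEOREM 4.1. *On every problem in $\mathcal P(n,\kappa)$, this method evaluates only at points with $g>0$, and finds a point with error at most $\varepsilon$ using at most*

$$10n\kappa\log^2(16\kappa/\varepsilon) \tag{4.1}$$

*evaluations. Restarting it gives a feasible method whose error after $k\ge1$ evaluations is at most $16\kappa\exp(-\frac18\sqrt{k/(n\kappa)})$.*

PROOF. Since $\|\mathbf z\|\le1$, each move in step 2 leaves at least half of the slack. So all points of evaluation have $g>0$.

Let $t^*$ be the largest $t\in[0,1]$ with $g(t\mathbf z)\ge0$. By concavity, $g(t\mathbf z)\ge1-t/t^*\ge t^*-t$ for $0\le t\le t^*$. Each move therefore multiplies $t^*-t$ by at most $1-1/(2\kappa)$.

Put $L=\log(16\kappa/\varepsilon)$. After $\lceil2\kappa L\rceil$ moves we have $t^*-t\le r/(2\kappa)$. If $t^*<1$, then $g(t^*\mathbf z)=0$ and so $g(t\mathbf z)\le r$. If $t^*=1$, at most one more move is made. Thus step 2 uses at most $2\kappa L+3$ evaluations. It is performed at most $3nL$ times, which gives the count (4.1).

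Let $C^*$ be the ball with centre $(1-\varepsilon/2)\mathbf x^*$ and radius $\varepsilon/(4\kappa)$. It lies in the unit ball, and on it $g\ge\varepsilon/4>r$ and $f\le f(\mathbf x^*)+\varepsilon$.

Suppose that $g(t\mathbf z)\le r$ in step 3. Then $\mathbf v^{\mathrm T}(\mathbf x-t\mathbf z)<0$ whenever $g(\mathbf x)>r$. Taking $\mathbf x=\mathbf 0$ shows that $\mathbf v^{\mathrm T}\mathbf z>0$. Hence $\mathbf v^{\mathrm T}(\mathbf x-\mathbf z)<0$ on $C^*$, and no point of $C^*$ is removed.

If the method stops in step 3, then $\mathbf z$ is optimal. Otherwise Proposition 1 shows that the final set $C$ has smaller volume than $C^*$. Some $\mathbf x\in C^*$ was therefore removed by a subgradient of $f$ at a feasible point $\mathbf z$. For this point, $f(\mathbf z)<f(\mathbf x)\le f(\mathbf x^*)+\varepsilon$.

Finally, make successive runs with $L=L_i=2^i\log(16\kappa)$, $i=0,1,\dots$. The runs up to the $i$th use at most $14n\kappa L_i^2$ evaluations and give error at most $16\kappa e^{-L_i}$. The largest $i$ with $14n\kappa L_i^2\le k$ has $L_i>\frac18\sqrt{k/(n\kappa)}$. If there is no such $i$, the asserted bound exceeds 1 and is met at the origin. ∎

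The condition $p>1$ in Section 3 cannot be weakened, as the usual restart argument shows.

THEOREM 4.2. *For the problems in $\mathcal P(n,\kappa)$ having growth of order 1 with a known constant $\mu\le1$, there is a feasible method whose error is at most $2^{-i}$ after $20\,i\,n\kappa\log^2(128\kappa/\mu)$ evaluations, $i=1,2,\dots$.*

PROOF. When $p=1$, convexity extends (1.2) to all of $S$. Suppose that $\bar{\mathbf x}$ is feasible and $\|\bar{\mathbf x}-\mathbf x^*\|\le\delta\le1$. Initially take $\bar{\mathbf x}=\mathbf 0$ and $\delta=1$.

The point $\mathbf x'=(1-\delta)\bar{\mathbf x}$ has $g(\mathbf x')\ge\delta$ and $\|\mathbf x'-\mathbf x^*\|\le2\delta$. The functions

$$f(\mathbf x'+2\delta\mathbf u)/(2\delta),\qquad g(\mathbf x'+2\delta\mathbf u)/\delta$$

of $\mathbf u$ therefore define a problem in $\mathcal P(n,2\kappa)$. Apply Theorem 4.1 to it with $\varepsilon=\mu/4$. The best point found has error at most $\mu\delta/2$ in the original problem, and so lies within $\delta/2$ of $\mathbf x^*$. Now halve $\delta$ and repeat. ∎

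Table 4.1 collects the results. The first row is classical.

**TABLE 4.1.** Worst-case number of evaluations for fixed $n\ge3$ and $p$, with $\kappa\ge300$ and $\varepsilon\le\kappa^{-c_2}$

| Infeasible evaluations allowed | Growth assumed | Number of evaluations |
|---|---|---|
| any number | none | $O(N)$ |
| none, or fewer than $c_1N/\log(\kappa N)$ | none, or order $p\in(1,2]$ with the $\mu$ of Theorem 3.1 | $\Theta(\kappa N^2)$ |
| fewer than $c_1N$ | as in the row above | $\Omega(\kappa N^2/\log(\kappa N))$ and $O(\kappa N^2)$ |
| none | order 1, $\mu$ known | $O(\kappa N\log^2(\kappa/\mu))$ |

We have not determined the optimal dependence on $n$, the best rate when $n=2$, or whether the logarithmic gap in the third row is necessary.
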